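# A Short Proof of Consistency for Univariate and Bivariate Outlier Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Leung, Yohai and Zamar (2017) states that their bivariate outlier filter is consistent: on clean data, the fraction of flagged observations tends to zero almost surely. We give a short proof under the same assumptions, valid in every dimension. It rests on one inclusion between two ellipsoids, and its only probabilistic tool is the strong law of large numbers for Bernoulli variables. The same argument gives a sharp bound on the limiting flagged fraction when the continuity and tail assumptions are dropped.

## 1 Introduction

This note concerns the adaptive filters used to remove cellwise outliers before multivariate location and scatter are estimated.

Such a filter decides how many observations to flag by comparing the empirical distribution of their distances with a reference distribution. The construction is due to Gervini and Yohai (2002) for regression residuals, and Gervini (2003) applied it to Mahalanobis distances. Agostinelli et al. (2015) used it as a univariate filter for cellwise outliers. Leung et al. (2017) added a bivariate filter, whose consistency (their Proposition 2) is the main theoretical result of that paper. Saraceno and Agostinelli (2021) restate the result in general dimension and refer to Leung et al. for the proof. That proof has three parts:

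- A lemma bounds the error in the estimated distances through a five-term expansion.
- A truncation argument converts this into a two-sided uniform comparison of two empirical distribution functions.
- The Glivenko–Cantelli theorem and uniform continuity control the resulting terms.

We replace them by one comparison. If the filter were inconsistent, it would fail at a convergent sequence of thresholds. The estimated ellipsoids at those thresholds eventually contain any fixed population ellipsoid of smaller radius. Counting the observations in the fixed ellipsoid gives a contradiction.

The ingredients have precedents. Passing to convergent thresholds and comparing them with rationals is a classical device; see the proof of the Glivenko–Cantelli theorem in Chung (1974, Section 5.5). Agostinelli et al. (2015) already use a one-sided comparison. Uniform convergence of the distances on a bounded ellipsoid is the content of Lemma 1 of Leung et al. (2017), which we reprove in one sentence. Our contribution is to arrange these so that a single inclusion handles both the estimation error and the supremum over thresholds.

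Section 2 defines the filter and states the results. Section 3 compares the proof with earlier ones, and Section 4 concludes. The proofs are in the Appendix.

## 2 Consistent Filters

### 2.1 Review of the Bivariate Filter (BF)

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^p$ with common distribution $H_0$. Let $T_{0n}$ and $C_{0n}$ be location and scatter estimators such that

$$
T_{0n}\to\mu_0\in\mathbb R^p\quad\text{and}\quad C_{0n}\to\Sigma_0\quad\text{a.s.},\tag{1}
$$

where $\Sigma_0$ is symmetric and positive definite. Almost surely, $C_{0n}$ is then invertible for all large $n$ and $C_{0n}^{-1}\to\Sigma_0^{-1}$. Only such $n$ matter below.

Write the estimated and population squared Mahalanobis distances as

$$
Q_n(x)=(x-T_{0n})^\top C_{0n}^{-1}(x-T_{0n}),\qquad
Q_0(x)=(x-\mu_0)^\top\Sigma_0^{-1}(x-\mu_0).
$$

Put $G_0(t)=P(Q_0(X_1)\le t)$ and

$$
G_n(t)=\frac1n\sum_{i=1}^n I(Q_n(X_i)\le t),\qquad
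G_{0n}(t)=\frac1n\sum_{i=1}^n I(Q_0(X_i)\le t).
$$

Given a reference distribution function $G$ and a cutoff $\eta\in\mathbb R$, define

$$
d_n=\sup_{t\ge\eta}\{G(t)-G_n(t)\}^+,\qquad n_0=\lfloor nd_n\rfloor ,
$$

where $\{a\}^+=\max(a,0)$. The filter flags the $n_0$ observations with the largest values of $Q_n(X_i)$. BF is the case $p=2$, with default choices $G=\chi^2_2$ and $\eta=G^{-1}(0.85)$.

### 2.2 Consistency in Any Dimension

For $p=2$, the following statement is Proposition 2 of Leung et al. (2017).

**Proposition 1.** *Assume (1). If $G_0$ is continuous and*

$$
G(t)\le G_0(t)\quad\text{for all }t\ge\eta,\tag{2}
$$

*then $d_n\to0$ and $n_0/n\to0$ a.s.*

**Remark 1.** The univariate filter (UF) compares the values $|X_i-T_{0n}|/S_{0n}$ with a reference distribution $F^+$, where $S_{0n}$ is a scale estimator. It is obtained by taking $p=1$, $C_{0n}=S_{0n}^2$ and $G(t)=F^+(\sqrt t)$ for $t\ge0$, and squaring the cutoff. Thus Proposition 1 also contains the consistency of UF, proved by Agostinelli et al. (2015).

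**Remark 2.** The combined filters of Leung et al., called UBF and UBF-DDC, apply BF only to the pairs that survive UF. Suppose that $k_n<n$ distances are deleted, by any rule. Then $G_n$ is a mixture of the empirical distributions of the retained and deleted distances, with weight $k_n/n$ on the latter. Deletion therefore changes $G_n$ uniformly, and hence $d_n$, by at most $k_n/n$. So Proposition 1 persists when $k_n/n\to0$ a.s.

Every cell flagged by a combined filter is flagged by UF or belongs to a pair flagged by BF. Hence both combined filters are consistent when the assumptions hold for each variable and each pair of variables.

### 2.3 A Sharp Bound Without Continuity

The same argument shows exactly what is needed for consistency. Write $G_0(t-)=P(Q_0(X_1)<t)$ and

$$
d^*=\sup_{t\ge\eta}\{G(t)-G_0(t-)\}^+ .
$$

**Proposition 2.** *Under (1) alone, $\limsup_n d_n\le d^*$ a.s. If $\eta>0$, there are estimators satisfying (1) for which $d_n\to d^*$ a.s.*

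For $\eta>0$, the filter is therefore consistent for all estimators satisfying (1) if and only if $d^*=0$. If $G$ is continuous, as in the chi-squared case, then (2) already gives $G(t)\le G_0(t-)$ for $t>\eta$. It then suffices that $G_0$ be continuous at the single point $\eta$.

## 3 Comparison with Earlier Proofs

The shortest published argument that we have examined is the univariate one of Agostinelli et al. (2015), given in more detail in the supplement of Leung et al. (2017). It compares the estimated distances at level $t$ with the true distances at level $t(1-\delta)-\delta$, for all $t$ at once. An operator norm bound would extend it to higher dimensions. Table 1 lists what each proof requires.

**Table 1.** Ingredients of the three proofs.

| | Leung et al. | Agostinelli et al. | Appendix A.1 |
|---|---|---|---|
| Dimension | $2$ | $1$ | any |
| Limit theorem | Glivenko–Cantelli | Glivenko–Cantelli | Bernoulli strong law |
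| Estimation error | five-term bound and truncation | explicit bound at every threshold | one set inclusion |
| Use of continuity | uniform under shifts | uniform under shifts and dilations | at one limit point |

Another route is to prove first that $\sup_t|G_n(t)-G_0(t)|\to0$. One can start from a uniform law of large numbers over ellipsoids. Alternatively, one can combine Varadarajan's theorem on empirical measures, the extended continuous mapping theorem and Pólya's theorem. These derivations are brief because the quoted theorems supply the uniformity, and none of them is used here. Gervini and Yohai (2002) and Gervini (2003) also study the limits of their adaptive cutoffs, but we have not compared their proofs line by line with ours.

## 4 Conclusions

The filter responds only to a shortage of observations inside an estimated ellipsoid. To exclude a persistent shortage, it is enough to count the observations in a slightly smaller fixed ellipsoid. This proves the consistency of UF and BF together and identifies the role of the continuity assumption. As in the original theorem, the dimension is fixed and no rate of convergence is claimed.

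## Appendix A. Proofs of Propositions

### A.1 Proof of Proposition 1

By the strong law of large numbers, almost surely $G_{0n}(s)\to G_0(s)$ for every rational $s$. Fix an outcome at which this and (1) hold. Since $0\le n_0/n\le d_n$, it suffices to show that $d_n\to0$.

Suppose not. By (2), there are $\varepsilon>0$ and, along a subsequence, points $t_n\ge\eta$ with

$$
G_n(t_n)+\varepsilon\le G(t_n)\le G_0(t_n).\tag{3}
$$

Pass to a further subsequence along which $t_n\to t\in[\eta,\infty]$. With $G_0(\infty)=1$, the function $G_0$ is continuous at $t$.

Let $s<t$ be rational. By (1), the coefficients of $Q_n-Q_0$, a polynomial of degree at most two, tend to zero, so $Q_n\to Q_0$ uniformly on the bounded set $\{Q_0\le s\}$. Since $t_n\to t>s$, for all large $n$ in the subsequence we have

$$
\{Q_0\le s\}\subseteq\{Q_n\le t_n\},\qquad\text{and hence}\qquad G_{0n}(s)\le G_n(t_n).\tag{4}
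$$

Combining (3) with (4) and letting $n\to\infty$ gives $G_0(s)+\varepsilon\le G_0(t)$. Letting $s\uparrow t$ gives $\varepsilon\le0$, a contradiction. $\square$

### A.2 Proof of Proposition 2

Fix an outcome as in A.1. If $\limsup_n d_n=0$, the bound is trivial. Otherwise take any $\varepsilon$ with $0<\varepsilon<\limsup_n d_n$. Along a subsequence, choose $t_n\ge\eta$ with $G_n(t_n)+\varepsilon\le G(t_n)$ and $t_n\to t\in[\eta,\infty]$.

Since $G$ is nondecreasing and right-continuous, $\limsup_n G(t_n)\le G(t)$, where $G(\infty)=1$. The derivation of (4) used neither (2) nor the continuity of $G_0$, so

$$
G_0(s)+\varepsilon\le G(t)\quad\text{for every rational }s<t.
$$

This rules out $t=\infty$, and letting $s\uparrow t$ gives $\varepsilon\le G(t)-G_0(t-)\le d^*$. As $\varepsilon$ was arbitrary, the bound follows.

For sharpness, take $T_{0n}=\mu_0$ and $C_{0n}=\frac{n}{n+1}\Sigma_0$, so that $Q_n=(1+1/n)Q_0$. For fixed $t\ge\eta>0$, the inequality $Q_n(x)\le t$ implies $Q_0(x)<t$. The strong law then gives $\limsup_n G_n(t)\le G_0(t-)$ a.s., and therefore

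$$
\liminf_n d_n\ge\{G(t)-G_0(t-)\}^+\quad\text{a.s.}
$$

Apply this to a sequence of values of $t$ along which the right side tends to $d^*$. Together with the upper bound, this gives $d_n\to d^*$ a.s. $\square$
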